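# APPROXIMATE MINIMUM-COST MULTICOMMODITY FLOWS BY DISCOUNTED PRICES

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Grigoriadis and Khachiyan (1995). Consider a feasible $K$-commodity flow problem on an $N$-node $M$-arc network, with nonnegative commodity-dependent costs and integer data bounded by $U$. A flow that exceeds the mutual capacities and the minimum cost by factors of at most $1+\varepsilon$ can be computed deterministically in $\tilde O(\varepsilon^{-2}KNM)$ time, where $\tilde O(\cdot)$ hides powers of $\log(KNMU/\varepsilon)$. The algorithm routes the commodities in turn, raises the prices of the arcs they use, and discounts all prices after each round. One telescoping inequality bounds the cost, the congestion and the size of the prices. The algorithm solves $O(K\varepsilon^{-2}\log(MU/\varepsilon))$ ordinary single-commodity minimum-cost flow problems, with no budget-constrained subproblems, step-size rule or binary search. For the cost-constrained problem with an attainable budget, $O(K\varepsilon^{-2}\log(M/\varepsilon))$ of them suffice.

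*Key words:* Approximation algorithm, block-angular program, minimum-cost multicommodity flow, multiplicative prices

**1. Introduction.** Our subject is the block-angular convex program

$$c^*=\min\Big\{\,c(x)\equiv\sum_{k=1}^K c^k(x^k)\ \Big|\ \sum_{k=1}^K f^k(x^k)\le \mathbf 1,\quad x^k\in X^k,\ k=1,\dots,K\Big\}. \tag{1.1}$$

Here the blocks $X^k$ are convex and compact, and $\mathbf 1$ is the all-ones vector. The functions $c^k:X^k\to\mathbb R_+$ and $f^k:X^k\to[0,1]^M$ are continuous and convex in each component. We assume that (1.1) is feasible. For $\varepsilon\in(0,1)$, a point $\bar x\in X^1\times\dots\times X^K$ is an *$\varepsilon$-approximate solution* if

$$\sum_{k=1}^K f^k(\bar x^k)\le(1+\varepsilon)\mathbf 1,\qquad c(\bar x)\le(1+\varepsilon)c^*. \tag{1.2}$$

In the *cost-constrained* version we are given a positive budget $C\ge c^*$, and $C$ replaces $c^*$ in (1.2).

The *minimum-cost $K$-commodity flow problem* on a directed graph with $N$ nodes, $M$ arcs and mutual arc capacities $u_e>0$ takes the form (1.1) with the following choices:

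1) $X^k$ is the set of nonnegative flows that meet the supplies, demands and individual capacities of commodity $k$ and satisfy $x_e^k\le u_e$ on every arc. Every feasible multicommodity flow obeys this last restriction.

2) $c^k(x^k)=\sum_e c_e^kx_e^k$, where the arc costs $c_e^k\ge0$ may depend on $k$.

3) $f_e^k(x^k)=x_e^k/u_e$.

We say that the data are *integral* if all capacities, supplies, demands and costs, and the budget if there is one, are integers. In that case $U\ge2$ denotes a bound on their absolute values.

Grigoriadis and Khachiyan [7] proved that an $\varepsilon$-approximate minimum-cost flow can be found in $\tilde O(\varepsilon^{-2}KNM)$ time. They search for the right budget, treat it as one more coupling constraint, and apply the exponential-potential method of [6], derandomized as in Radzik [11]; see also [13]. Each block problem then carries a budget constraint, which they remove by perturbing the problem and bisecting on a Lagrange multiplier.

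The simplest approach known to us is that of Garg and Könemann [4], developed for general blocks by Müller, Radke and Vygen [9]. It also turns the cost into a resource with its own multiplicative price. A block solution may use more than the whole of that resource. In that case only a fraction of it is taken and the block is solved again, and a second argument counts these repetitions. Minimizing the cost still takes an outer search over budgets. Kolmogorov's recent analysis of cyclic multiplicative weights [8] also concerns feasibility problems, and assumes a block oracle of bounded width in every constraint.

We leave the cost in the objective, where its width plays no role. Given $\eta\in(0,1)$, $\gamma>0$ and a number of rounds $R$, the method is as follows.

> Start with the price vector $p=(\gamma/M)\mathbf 1$. In each round $t=1,\dots,R$, perform (a)–(c) for $k=1,\dots,K$ in turn, and then perform (d) once.
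>
> (a) Optionally, round the prices upward.
>
> (b) Find a minimizer $x_t^k$ of $c^k(x^k)+p^Tf^k(x^k)$ over $X^k$.
>
> (c) Multiply each price $p_m$ by $1+\eta f_m^k(x_t^k)$.
>
> (d) Multiply all prices by $1-\eta$.
>
> Return the average $\bar x=\frac1R\sum_t x_t$, where $x_t=(x_t^1,\dots,x_t^K)$.

Step (a) serves only to keep the numbers short. We call step (b) a *block optimization*.

The ingredients have precedents. Cyclic passes in which prices only rise appear in [4, 9, 11], and step (c) is the update of [4]. Subtracting the right-hand side inside a multiplicative update, which is the effect of (d), is standard; see [8]. Unnormalized multiplicative prices added to the true objective occur in dual mirror descent [2]. Bounding the sum of a cost and a potential is the drift-plus-penalty technique of Neely [10], which Sinha and Vaze [12] use with an exponential potential. Our contribution is to combine these so that the discount (d) cancels what an optimal solution would pay at the end-of-round prices. The flow theorem then follows directly.

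**2. Results.** Put $\eta=1/\lceil5/\varepsilon\rceil$, so that $\varepsilon/6\le\eta\le\varepsilon/5$. Section 3 proves the following from first principles.

**Lemma 1.** *Let (1.1) be feasible, let $H\ge\max\{c^*,\gamma\}$, and set*

$$R=\eta^{-2}\Big\lceil\log_2\frac{MH}{\eta\gamma}\Big\rceil. \tag{2.1}$$

*Suppose that all steps (a) together add at most $\gamma$ to the sum of the prices. Then no price ever exceeds $RH$, and*

$$Z\equiv\sum_{t=1}^Rc(x_t)\le Rc^*+\frac{2\gamma}{\eta},\qquad\quad \sum_{k=1}^Kf^k(\bar x^k)\le(1+5\eta)\mathbf 1. \tag{2.2}$$

By convexity, $\bar x^k\in X^k$ and $c(\bar x)\le Z/R$. Since $5\eta\le\varepsilon$, the first condition in (1.2) holds. It remains to choose $\gamma$ and $H$ and to implement the steps.

For flows, a block optimization is a single-commodity minimum-cost flow problem on the given graph, with arc costs $c_e^k+p_e/u_e$. We use one outside result, due to Goldberg and Tarjan [5] (see also [1]): *a feasible minimum-cost flow problem with integer capacities, supplies and demands, and integer costs of absolute value at most $W$, has an integral optimal flow, and one can be found deterministically in $O(NM\log N\log(NW))$ time.* We now make three observations.

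First, for the cost-constrained problem take $\gamma=H=C$. Then $R=O(\varepsilon^{-2}\log(M/\varepsilon))$. Since $R\ge\eta^{-2}$, (2.2) gives

$$c(\bar x)\le c^*+\frac{2C}{\eta R}\le(1+2\eta)C\le(1+\varepsilon)C.$$

This holds for the general problem (1.1), with arbitrary real data.

Second, for the minimum-cost flow problem with integral data take $\gamma=\eta^2$ and $H=MU^2$. We have $c^*\le U\sum_eu_e\le H$ and $R=O(\varepsilon^{-2}\log(MU/\varepsilon))$. The flows $x_t^k$ are integral, so $Z$ is a nonnegative integer, and $Z\le Rc^*+2\eta$ by (2.2). If $Z=0$, then $c(\bar x)=0$. Otherwise $Z\ge1$, so $Z\le Rc^*+2\eta Z$ and

$$c(\bar x)\le\frac ZR\le\frac{c^*}{1-2\eta}\le(1+5\eta)c^*\le(1+\varepsilon)c^*.$$

Thus no positive lower bound on $c^*$ is needed.

Third, for either flow problem with integral data, let $S=\lceil KRMU/\gamma\rceil$ and let step (a) round each $p_e$ up to a multiple of $u_e/S$. Each of these $KR$ steps adds at most $MU/S$ to the sum of the prices, so together they add at most $\gamma$, as Lemma 1 requires. The arc costs in (b), multiplied by $S$, are then nonnegative integers no larger than

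$$W=S(U+RH)=(KMU/\varepsilon)^{O(1)}.$$

After the first rounding, all prices remain multiples of $\eta^2/S$, so they have $O(\log(KMU/\varepsilon))$ bits. Each of the $KR$ block optimizations therefore takes $\tilde O(NM)$ time, including its $O(M)$ price updates. We have proved

**Theorem 1.** *For a feasible minimum-cost $K$-commodity flow problem on an $N$-node $M$-arc network, with nonnegative costs and integral data bounded by $U$, an $\varepsilon$-approximate solution can be computed deterministically from $O(K\varepsilon^{-2}\log(MU/\varepsilon))$ single-commodity minimum-cost flows, in $\tilde O(\varepsilon^{-2}KNM)$ time. For the cost-constrained problem the same time bound holds, and $O(K\varepsilon^{-2}\log(M/\varepsilon))$ single-commodity flows suffice.*

Feasibility need not be known in advance. Stop if some block is empty or some price exceeds $RH$, and otherwise test $\bar x$ against the relaxed capacities and budget. By the above, any failure proves that the instance is infeasible, and the cap on the prices preserves the time bound.

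Theorem 1 contains the main theorem of [7]. Logarithmic dependence on the size of the data is also present there, through the search over budgets and the use of [5]. Our count for the cost-constrained problem is within the bound $O(K(\varepsilon^{-2}+\log K)\log M\log(\varepsilon^{-1}K))$ of [7]. That paper also gives an algorithm for budget-constrained single-commodity flows, which we neither use nor reprove.

The gain here is simplicity. Chen, Graur and Sidford [3] reach $KM^{1+o(1)}\varepsilon^{-1}$ time for several multicommodity problems by much heavier methods. Any faster solver that returns integral optimal flows, such as the randomized one announced in [14], may replace [5] in step (b).

**3. Optimization with discounted prices.** We prove Lemma 1. Let $x_*$ be an optimal solution of (1.1). Write $P_t$ for the sum of the prices at the end of round $t$, with $P_0=\gamma$.

Fix a round $t$. Let $\rho_t$ be the amount that its steps (a) add to the sum of the prices, let $p^k$ be the price vector used in its $k$th block optimization, and let $q$ be the price vector just before step (d). Thus $P_t=(1-\eta)\mathbf 1^Tq$. Steps (a) and (c) never lower a price, so $p^k\le q$ for every $k$. Adding up the increases made in these steps gives

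$$\mathbf 1^Tq=P_{t-1}+\rho_t+\eta\sum_{k=1}^K(p^k)^Tf^k(x_t^k). \tag{3.1}$$

In step (b) the point $x_t^k$ does at least as well as $x_*^k$. Using also $p^k\le q$, $f^k\ge0$ and $\sum_kf^k(x_*^k)\le\mathbf 1$, we get

$$c(x_t)+\sum_{k=1}^K(p^k)^Tf^k(x_t^k)\ \le\ c^*+\sum_{k=1}^K(p^k)^Tf^k(x_*^k)\ \le\ c^*+\mathbf 1^Tq. \tag{3.2}$$

Multiply (3.2) by $\eta$ and substitute (3.1). The terms in $q$ combine into $(1-\eta)\mathbf 1^Tq=P_t$, leaving

$$\eta\,c(x_t)+P_t\le P_{t-1}+\eta c^*+\rho_t .$$

Since $P_0+\sum_t\rho_t\le2\gamma$, summing over the first $t$ rounds yields

$$\eta\sum_{s=1}^tc(x_s)+P_t\le\eta tc^*+2\gamma,\qquad t=1,\dots,R. \tag{3.3}$$

Both terms on the left of (3.3) are nonnegative. Dropping the second, with $t=R$, gives the bound on $Z$ in (2.2). Dropping the first gives

$$P_t\le(\eta R+2)H. \tag{3.4}$$

No price in round $t$ exceeds $\mathbf 1^Tq=P_t/(1-\eta)$. This is at most $RH$ by (3.4), because $\eta\le1/5$ and $R\ge25$.

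Finally, fix a constraint $m$ and let $L=\sum_{t,k}f_m^k(x_t^k)$ be its total load. Since $1+\eta z\ge(1+\eta)^z$ for $z\in[0,1]$, the final price $p_m$ satisfies

$$\frac\gamma M(1+\eta)^L(1-\eta)^R\ \le\ p_m\ \le\ (\eta R+2)H\ \le\ \frac H\eta(1+\eta^2R)\ \le\ \frac H\eta\,e^{\eta^2R}.$$

By (2.1) we have $MH/(\eta\gamma)\le e^{\eta^2R}$, and hence $(1+\eta)^L(1-\eta)^R\le e^{2\eta^2R}$. Take logarithms and use $\ln(1+\eta)\ge\eta/(1+\eta)$ and $-\ln(1-\eta)\le\eta/(1-\eta)$. For $\eta\le1/5$ this gives

$$\frac LR\ \le\ \frac{1+\eta}{1-\eta}+2\eta(1+\eta)\ \le\ 1+5\eta .$$

By convexity $\sum_kf_m^k(\bar x^k)\le L/R$, which is the second inequality in (2.2). ∎

**References**

1 R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, *Network Flows*, Prentice-Hall, NJ (1993).

2 S. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: dual mirror descent for online allocation problems", arXiv:2011.10124 (2020).

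3 L. Chen, A. Graur, and A. Sidford, "Accelerated approximate optimization of multi-commodity flows on directed graphs", arXiv:2503.24373 (2025).

4 N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems", *SIAM J. Computing* 37 (2007), pp. 630–652.

5 A.V. Goldberg and R.E. Tarjan, "Finding minimum-cost circulations by successive approximation", *Mathematics of Operations Research* 15 (1990), pp. 430–466.

6 M.D. Grigoriadis and L.G. Khachiyan, "Fast approximation schemes for convex programs with many blocks and coupling constraints", *SIAM J. Optimization* 4 (1994), pp. 86–107.

7 M.D. Grigoriadis and L.G. Khachiyan, "Approximate minimum-cost multicommodity flows in $\tilde O(\varepsilon^{-2}KNM)$ time", Tech. Rep. LCSR-TR-245, Rutgers University, May 1995; *Mathematical Programming* 75 (1996), pp. 477–482.

8 V. Kolmogorov, "Multiplicative weights for mixed block constraints and maximum multicommodity flow", arXiv:2611.01920 (2026).

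9 D. Müller, K. Radke, and J. Vygen, "Faster min–max resource sharing in theory and practice", *Mathematical Programming Computation* 3 (2011), pp. 1–35.

10 M.J. Neely, "A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs", arXiv:1412.0791 (2014).

11 T. Radzik, "Fast deterministic approximation for the multicommodity flow problem", *Proc. 6th ACM-SIAM Symp. on Discrete Algorithms* (1995), pp. 486–492.

12 A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints", *Advances in Neural Information Processing Systems* 37 (2024); arXiv:2310.18955.

13 J. Villavicencio and M.D. Grigoriadis, "Approximate structured optimization by cyclic block-coordinate descent", in *Applied Mathematics and Parallel Computing*, Physica-Verlag, Heidelberg (1996).

14 A. Wice, "Maximum flow and minimum-cost flow in near-linear time", arXiv:2612.21496 (2026).
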